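\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cRp}{\mathcal{R}^{\perp}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bW}{\mathbf{W}}
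\newcommand{\bzero}{\mathbf{0}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lminp}{\lambda_{\min}^{+}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Decentralized Convex Optimization on Time-Varying Networks:\\
A Short Convergence Proof for Modified ADOM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yufereva, Persiianov, Dvurechensky, Gasnikov and Kovalev introduced Modified ADOM, an accelerated dual method for constrained strongly convex problems on time-varying networks. Their main theorem bounds its consensus error and its objective error. We give a short self-contained proof, with the same parameters and the same rate, that does not invoke the convergence theorem of ADOM. One inequality shows that the disagreement between the nodes decays geometrically, and the other estimates follow by completing squares. The theorem is false exactly as printed: its constants lack a scale factor, and its value bound needs conditions that appear only in the original proof. We prove the corrected statement and show by examples that none of the corrections can be dropped. The transient term of our value bound decays with twice the original exponent.
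\end{abstract}

\noindent\textbf{Keywords:} distributed optimization, dual oracle, time-varying networks, consensus, error feedback

\section{Introduction}

Suppose that every device in a network holds a probability distribution, and the devices want to find the Wasserstein barycenter of these distributions while the links between them keep changing. After entropy regularization they face a sum of strongly convex functions on a simplex. The gradients of these functions are unbounded, but the gradients of their conjugates are explicit. This calls for a decentralized method that uses a dual oracle, allows constraints and needs no Lipschitz gradient.

Yufereva et al.~\cite{source} obtained such a method, Modified ADOM, by adding a quadratic term to the dual problem and running the algorithm ADOM of Kovalev et al.~\cite{adom} on the result. Their main theorem \cite[Theorem~1]{source} covers general strongly convex objectives, and barycenters are treated as an application. The present paper is about the proof of that theorem.

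\subsection{Related work}

The existing proof has two layers. The first is the convergence theorem of ADOM, which rests on a descent lemma, an error-feedback lemma and a Lyapunov lemma \cite{adom}; the same argument is adapted to affine constraints in \cite{affine}. The second layer consists of five lemmas \cite[Appendix~B]{source}. They identify the regularized dual with the conjugate of a Moreau--Yosida envelope, compare the values and the minimizers of the envelope and of the objective, and turn a distance estimate into a value estimate. The last step reopens the proof of the ADOM theorem. We know of no shorter treatment. The later papers \cite{nonsmooth,smoothing} on non-smooth decentralized problems analyze other algorithms.

We borrow from the following sources. Our Lyapunov function is that of \cite{adom} with different weights, and the shifted iterate in it comes from the theory of error feedback, see \cite{ef}. Dual regularization is due to earlier work such as \cite{double,entropy}. In particular, the estimate \eqref{eq:fenchel} of a primal residual through the regularized dual gradient is a version of the argument in \cite{entropy}. The coefficient $r/(2(1+r\gamma))$ arises from the same square as in \cite[Lemma~2]{source}.

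\subsection{Our contributions}

We organize the whole proof around the distance from the output to the consensus space, which is also the norm of the projected dual gradient. This shortens both layers.
\begin{itemize}
\item (Dynamics) We prove a single inequality, \eqref{eq:key}, at the point where the oracle is called. A gradient step through the network turns it into a contraction. A gradient step with exact averaging, used only in the analysis, turns it into a bound on the disagreement of the output.
\item (Primal estimates) At every dual feasible point, the disagreement controls both the objective error and the distance to the solution. These estimates involve neither the algorithm nor the network. The envelope, its minimizer, infimal convolution and strong duality are no longer needed.
\end{itemize}
Only textbook facts about strongly convex functions are used without proof. The corrections to the printed statement are listed in Remark~\ref{rem:printed}.

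\paragraph*{Paper organization}
Section~\ref{sec:setting} describes the problem, and Section~\ref{sec:main} gives the algorithm and the theorem. The proof is in Appendix~\ref{app:proof} and the counterexamples are in Appendix~\ref{app:examples}.

\paragraph*{Notation}
There are $m$ nodes, each holding vectors in $\R^d$. Bold lowercase letters denote elements of $(\R^d)^m$, and $[\bx]_i\in\R^d$ is the block of $\bx$ at node $i$. All vector norms are Euclidean. We drop the indices $r$ and $\gamma$ that functions and points carry in \cite{source}.

\section{Decentralized optimization}\label{sec:setting}

\subsection{Decentralized computation problem}

Let $S\subseteq\R^d$ be nonempty, closed\footnote{Closedness is assumed in \cite[Section~2.1]{source}. If $S$ is not closed but $x^*$ exists, our proofs remain valid when the lower semicontinuous hull of $F|_{S^m}$ is used to define $\bp$ and $F(\bp)$ below; then $\bp$ lies in the closure of $S^m$.} and convex. Let $f_1,\dots,f_m$ be differentiable and $\gamma$-strongly convex, $\gamma>0$, on a convex set $U\supseteq S$. The setting of \cite{source} is $U=S$. Put
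\[
F(\bx)=\sum_{i=1}^m f_i([\bx]_i),\qquad
x^*=\operatorname*{arg\,min}_{x\in S}\sum_{i=1}^m f_i(x),\qquad
\bx^*=(x^*,\dots,x^*).
\]

\subsection{Consensus condition and the dual problem}

The consensus space is $\cR=\{\bx:[\bx]_1=\dots=[\bx]_m\}$. The orthogonal projector $\bP$ onto $\cRp$ subtracts from each block the mean of all blocks. For $r>0$ define
\[
F^*(\bz)=\sup_{\bp\in S^m}\{\ip{\bz}{\bp}-F(\bp)\},\qquad
H^*(\bz)=F^*(\bz)+\frac r2\|\bz\|^2,\qquad
L=r+\frac1\gamma .
\]
The conjugate of a proper closed $\gamma$-strongly convex function is finite and convex, and its gradient is $1/\gamma$-Lipschitz and equals the unique maximizer in its definition \cite[Corollary~4.21, Theorem~5.26]{beck}. Hence $H^*$ is $r$-strongly convex and $L$-smooth. We write $\bz^*$ for its minimizer on $\cRp$.

\subsection{Time-varying communication network}

Communication at step $n$ is multiplication by $\bW_n=\hat W_n\otimes I_d$, where $\hat W_n$ is, for instance, the Laplacian of the current graph.

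\begin{assumption}\label{as:network}
Each $\bW_n$ is symmetric with kernel $\cR$, and its nonzero eigenvalues lie in a fixed interval $[\lminp,\lmax]\subset(0,\infty)$.
\end{assumption}

With $\chi=\lmax/\lminp$ and $\sigma=1/\lmax$, this gives
\begin{equation}\label{eq:network}
\chi^{-1}\bP\preceq\sigma\bW_n\preceq\bP,\qquad \bP\bW_n=\bW_n\bP=\bW_n .
\end{equation}

\section{Main results}\label{sec:main}

Algorithm~\ref{alg} is the method of \cite{source}, with its parameters expressed through $L$ and $\chi$.

\begin{algorithm}[H]
\caption{Modified ADOM \cite{source}}\label{alg}
\begin{algorithmic}[1]
\State $\alpha=\frac r2$,\quad $\eta=\frac{2}{7\chi\sqrt{rL}}$,\quad $\theta=\frac{\sigma}{L}$,\quad
$\tau=\frac1{7\chi}\sqrt{\frac rL}=\frac{\lminp}{7\lmax}\sqrt{\frac{r\gamma}{1+r\gamma}}$
\State $\bz^0=\bz_f^0=\bmm^0=\bzero$
\For{$n=0,1,2,\dots$}
\State $\bz_g^n=\tau\bz^n+(1-\tau)\bz_f^n$
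\State $\bx^n=\nabla H^*(\bz_g^n)$ \Comment{output}
\State $\Delta^n=\sigma\bW_n(\bmm^n-\eta\bx^n)$
\State $\bmm^{n+1}=\bmm^n-\eta\bx^n-\Delta^n$
\State $\bz^{n+1}=\bz^n+\eta\alpha(\bz_g^n-\bz^n)+\Delta^n$
\State $\bz_f^{n+1}=\bz_g^n-\theta\bW_n\bx^n$
\EndFor
\end{algorithmic}
\end{algorithm}

We keep the constants of \cite{source},
\[
C_1=\frac{(1+r\gamma)^2}{2\gamma^2}=\frac{L^2}2,\qquad
C_2=\frac{m(1+r\gamma)K}{\sqrt2\,\gamma}\sqrt\chi+\frac{m(1+r\gamma)^2}{4r\gamma^2},
\]
and measure the scale of the problem by the normalized initial dual gap
\[
Q=\frac{16}{L}\bigl(H^*(\bzero)-H^*(\bz^*)\bigr).
\]

\begin{theorem}[corrected form of {\cite[Theorem~1]{source}}]\label{thm}
Let Assumption~\ref{as:network} hold, let $r>0$, and let $K\ge\max_i\|\nabla f_i(x^*)\|$. Then $Q\le 8mK^2/(1+r\gamma)$, and for every $n\ge0$ the output of Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
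\item Consensus. For all $i$ and $j$,
\begin{equation}\label{eq:consensus}
\bigl\|[\bx^n]_i-[\bx^n]_j\bigr\|^2\le QC_1(1-\tau)^n .
\end{equation}
\item Value. If $[\bx^n]_i\in U$ and $\|\nabla f_i([\bx^n]_i)\|\le K$ for all $i$, then
\begin{equation}\label{eq:value}
F(\bx^n)-F(\bx^*)\le\frac{r\,mK^2}{2(1+r\gamma)}+\frac{QC_1}{4r}(1-\tau)^n
\le\frac{r\,mK^2}{2(1+r\gamma)}+QC_2(1-\tau)^{n/2}.
\end{equation}
\item Argument. We have
\begin{equation}\label{eq:argument}
\gamma\|\bx^n-\bx^*\|^2\le\varepsilon_n:=\frac{r\,mK^2}{2(1+r\gamma)}+(1+2r\gamma)\frac{QC_1}{4r}(1-\tau)^n .
\end{equation}
\end{enumerate}
In particular, let $K$ bound all $\|\nabla f_i\|$ on $N_\varepsilon=\{x\in U:\|x-x^*\|^2\le\varepsilon/\gamma\}$. Then \eqref{eq:value} holds whenever $\varepsilon_n\le\varepsilon$ and $F(\bx^n)$ is defined.
\end{theorem}
\begin{proof}
The proof occupies Appendix~\ref{app:proof}.
\end{proof}

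\begin{remark}[number of iterations]
Let $K>0$ bound the gradients on $N_\varepsilon$ and take $r=\varepsilon/(2mK^2)$. Since $1-\tau\le e^{-\tau}$, the bound in \eqref{eq:consensus}, the first bound in \eqref{eq:value} and $\varepsilon_n$ are all at most $\varepsilon$ once
\[
n\ge 7\chi\sqrt{1+\frac{2mK^2}{\gamma\varepsilon}}\;
\ln\frac{QC_1\bigl(1+\gamma+\frac1{2r}\bigr)}{\varepsilon}.
\]
As $\varepsilon\to0$, this is the complexity $\cO\bigl(\frac{\chi}{\sqrt{\gamma\varepsilon}}\ln\frac1\varepsilon\bigr)$ of \cite[Remark~1]{source}.
\end{remark}

\begin{remark}[relation to the printed statement]\label{rem:printed}
Theorem~1 of \cite{source} asserts \eqref{eq:consensus} and the weaker bound in \eqref{eq:value}, with $1$ in place of $Q$. We have made three corrections.
\begin{itemize}
\item The factor $Q$ is new. The constant taken from ADOM in \cite[Remark~2]{source} omits the dependence on the initial error, and without it both inequalities fail (Example~\ref{ex:scale}). When $Q\le1$ we recover the printed constants.
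\item The value $F(\bx^n)$ has to be defined. This is a hypothesis of \cite[Lemma~2]{source}, which is applied there to the output, and it is not automatic (Example~\ref{ex:domain}).
\item The printed statement takes $K$ on a neighborhood of $x^*$ whose size $\varepsilon$ is not tied to $r$ or $n$. Its proof uses $N_\varepsilon$ and requires the output to lie there \cite[Lemma~4, Appendix~B.5]{source}. Such a requirement is necessary (Example~\ref{ex:local}), and \eqref{eq:argument} says when it is met.
\end{itemize}
\end{remark}

\begin{remark}[a feasible output]\label{rem:feasible}
The point $\bp^n=\bx^n-r\bz_g^n=\nabla F^*(\bz_g^n)$ is computed by the algorithm anyway and always lies in $S^m$. Without the conditions of item~2, it satisfies
\[
F(\bp^n)-F(\bx^*)\le\frac{QC_1}{8r}(1-\tau)^n,\qquad
\|\bP\bp^n\|\le r\sqrt m\,K+\sqrt{QC_1/2}\,(1-\tau)^{n/2}.
\]
\end{remark}

\appendix

\section{Proof of Theorem~\ref{thm}}\label{app:proof}

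\subsection{Consensus approximation}

\begin{lemma}\label{lem:consensus}
For all $n\ge0$ we have $\|\bP\bx^n\|^2\le\frac12QC_1(1-\tau)^n$.
\end{lemma}

\begin{proof}
By \eqref{eq:network} and induction, $\bz^n,\bz_f^n,\bz_g^n\in\cRp$. The function $D=\frac4r\bigl(H^*-H^*(\bz^*)\bigr)$ is $4$-strongly convex, and it is nonnegative on $\cRp$. Put
\[
\be^n=\bP\bmm^n,\qquad \bw^n=\bz^n+\be^n-\bz^*,\qquad
\Psi^n=D(\bz_f^n)+\|\bw^n\|^2+2\|\be^n\|^2 .
\]
Fix $n$, omit it from the notation, and mark step $n+1$ by a plus. Write $\by=\bz_g$, $\bh=\eta\bP\bx$ and $\rho=\|\bP\bx\|^2/(rL)$. Since $\eta\alpha=\tau$, the updates give
\[
\bw^+=(1-\tau)\Bigl(\bw-\frac{\bh}{1-\tau}\Bigr)+\tau(\by-\bz^*+\be),\qquad
\be^+=(\bP-\sigma\bW)(\be-\bh).
\]
Three uses of convexity yield
\begin{align}
D(\by)&\le(1-\tau)D(\bz_f)+2\ip{\bh}{\bw-\be}-2\tau\|\by-\bz^*\|^2,\label{eq:a}\\
\|\bw^+\|^2&\le(1-\tau)\|\bw\|^2-2\ip{\bh}{\bw}+2\|\bh\|^2+2\tau\|\by-\bz^*\|^2+2\tau\|\be\|^2,\label{eq:b}\\
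\|\be^+\|^2&\le(1-\chi^{-1})\|\be\|^2+\chi\|\bh\|^2.\label{eq:c}
\end{align}
For \eqref{eq:a}, average the strong convexity bound at $\by$ for $D(\bz^*)=0$ and the tangent bound at $\by$ for $D(\bz_f)$, with weights $\tau$ and $1-\tau$. Here $\by-\tau\bz^*-(1-\tau)\bz_f=\tau(\bw-\be)\in\cRp$ and $\tau\bP\nabla D(\by)=2\bh$. For \eqref{eq:b}, apply convexity of $\|\cdot\|^2$ to the formula for $\bw^+$ and use $1/(1-\tau)\le2$. For \eqref{eq:c}, note that \eqref{eq:network} gives $\|\be^+\|\le(1-\chi^{-1})\|\be\|+\chi^{-1}(\chi\|\bh\|)$, and square this convex combination.

Now add \eqref{eq:a}, \eqref{eq:b} and twice \eqref{eq:c}, using $-2\ip{\bh}{\be}\le\chi^{-1}\|\be\|^2+\chi\|\bh\|^2$. The terms with $\ip{\bh}{\bw}$ and $\|\by-\bz^*\|^2$ cancel. The coefficient of $\|\be\|^2$ is $2+2\tau-\chi^{-1}\le2(1-\tau)$, because $\tau\le1/(7\chi)$. The terms with $\|\bh\|^2$ total at most $5\chi\|\bh\|^2=20\rho/(49\chi)$. Thus
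\begin{equation}\label{eq:key}
D(\by)+\|\bw^+\|^2+2\|\be^+\|^2\le(1-\tau)\Psi+\frac{\rho}{2\chi}.
\end{equation}

If $\bB$ is symmetric and $c\bP\preceq\bB\preceq\bP$ with $c>0$, then $\bB^2\preceq\bB$. So $L$-smoothness of $H^*$ gives
\[
D\Bigl(\by-\frac1L\bB\bx\Bigr)\le D(\by)-\frac{4}{rL}\ip{\bx}{\bB\bx}+\frac2{rL}\|\bB\bx\|^2\le D(\by)-2c\rho .
\]
For $\bB=\sigma\bW$ and $c=\chi^{-1}$ the left side is $D(\bz_f^+)$, and \eqref{eq:key} gives $\Psi^+\le(1-\tau)\Psi$. For $\bB=\bP$ and $c=1$ the left side is nonnegative, and \eqref{eq:key} gives $2\rho\le D(\by)\le\Psi+\rho/2$, that is, $\rho\le\frac23\Psi$.

Finally, $\Psi^0=D(\bzero)+\|\bz^*\|^2\le\frac32D(\bzero)$ by strong convexity. Therefore $\|\bP\bx^n\|^2\le rL\,D(\bzero)(1-\tau)^n$, and $rL\,D(\bzero)=QL^2/4=QC_1/2$.
\end{proof}

\subsection{Value approximation}

In the next two lemmas $\by$ is an arbitrary point of $\cRp$, and
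\[
\bp=\nabla F^*(\by)\in S^m,\qquad \bx=\nabla H^*(\by)=\bp+r\by,\qquad \bg=\bP\bx .
\]

\begin{lemma}\label{lem:value}
If $\bx\in U^m$, then
$\displaystyle F(\bx)-F(\bx^*)\le\frac{r\|\nabla F(\bx)\|^2}{2(1+r\gamma)}+\frac{\|\bg\|^2}{2r}$.
\end{lemma}

\begin{proof}
The point $\bp$ maximizes $\ip{\by}{\cdot}-F$ on $S^m$, and $\ip{\by}{\bx^*}=0$. Hence, wherever $\bx$ lies,
\begin{equation}\label{eq:fenchel}
F(\bp)-F(\bx^*)\le\ip{\by}{\bp}=\ip{\bg}{\by}-r\|\by\|^2 .
\end{equation}
Strong convexity at $\bx$ gives $F(\bx)-F(\bp)\le r\ip{\nabla F(\bx)}{\by}-\frac{\gamma r^2}{2}\|\by\|^2$. The sum of the two inequalities is
\[
F(\bx)-F(\bx^*)\le r\Bigl(\ip{\nabla F(\bx)}{\by}-\frac{1+r\gamma}{2}\|\by\|^2\Bigr)
+\Bigl(\ip{\bg}{\by}-\frac r2\|\by\|^2\Bigr).
\]
Completing the square in each bracket proves the claim.
\end{proof}

\subsection{Convergence in argument}

\begin{lemma}\label{lem:argument}
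With $\bs=\nabla F(\bx^*)$, we have
$\displaystyle \gamma\|\bx-\bx^*\|^2\le\frac{r\|\bs\|^2}{2(1+r\gamma)}+(1+2r\gamma)\frac{\|\bg\|^2}{2r}$.
\end{lemma}

\begin{proof}
Split $\bp-\bx^*=\bu+\bv$ with $\bu\in\cR$ and $\bv=\bP\bp=\bg-r\by$. Every block of $\bx^*+\bu$ is the mean of the blocks of $\bp$, so it lies in $S$. Optimality of $x^*$ then gives $\ip{\bs}{\bu}\ge0$. The vectors $\by$ and $\bs$ are subgradients of $F|_{S^m}$ at $\bp$ and $\bx^*$, respectively, so strong convexity gives
\[
\gamma\|\bu\|^2+\gamma\|\bv\|^2\le\ip{\by-\bs}{\bu+\bv}\le\ip{\by-\bs}{\bv}.
\]
Substitute $\by=(\bg-\bv)/r$ and complete the square:
\begin{equation}\label{eq:mean}
\gamma\|\bu\|^2\le\frac{\ip{\bg-r\bs}{\bv}-(1+r\gamma)\|\bv\|^2}{r}
\le\frac{\|\bg-r\bs\|^2}{4r(1+r\gamma)}
\le\frac{r\|\bs\|^2}{2(1+r\gamma)}+\frac{\|\bg\|^2}{2r}.
\end{equation}
It remains to note that $\|\bx-\bx^*\|^2=\|\bu\|^2+\|\bg\|^2$.
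\end{proof}

\subsection{Final compilation}

We have $\|\bs\|^2\le mK^2$. The definition of $F^*$ gives $H^*(\bz^*)\ge\ip{\bz^*}{\bx^*}-F(\bx^*)=-F(\bx^*)$. Strong convexity at $\bx^*$ gives $H^*(\bzero)=-\inf_{S^m}F\le-F(\bx^*)+\|\bs\|^2/(2\gamma)$. Hence $Q\le8mK^2/(\gamma L)=8mK^2/(1+r\gamma)$.

Take $\by=\bz_g^n$, so that $\|\bg\|^2\le\frac12QC_1(1-\tau)^n$ by Lemma~\ref{lem:consensus}. Then \eqref{eq:consensus} follows from
\[
\|[\bx^n]_i-[\bx^n]_j\|^2=\|[\bg]_i-[\bg]_j\|^2\le2\|\bg\|^2 .
\]
Lemma~\ref{lem:value} gives the first bound in \eqref{eq:value}, and the second holds because $C_2\ge mC_1/(2r)$. Lemma~\ref{lem:argument} gives \eqref{eq:argument}. If $\varepsilon_n\le\varepsilon$ and $\bx^n\in U^m$, then \eqref{eq:argument} puts every block of $\bx^n$ in $N_\varepsilon$, so item~2 applies. This proves Theorem~\ref{thm}.\qed

\medskip
For Remark~\ref{rem:feasible}, observe that the right side of \eqref{eq:fenchel} is at most $\|\bg\|^2/(4r)$, and that the first inequality in \eqref{eq:mean} forces $\|\bP\bp\|=\|\bv\|\le\|\bg-r\bs\|$.

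\section{Necessity of the corrections}\label{app:examples}

In all examples $d=\gamma=1$ and $\bW_n=\bP$, which is the scaled Laplacian of the complete graph. We take $\lmax=1$ and $\lminp=1/2$. Then $\tau\eta=1/(98L)$, and the first iteration gives
\[
\bz_g^1=-\frac{1+\beta}{1+r}\,\bP\bx^0,\qquad \beta=\frac1{98}-\tau .
\]
For $r=10^{-4}$ we have $\tau<1/1400$, so $0.009<\beta<0.011$. If $f_i(x)=\frac12(x-b)^2$, then $[\nabla F^*(\bz)]_i$ is the projection of $b+[\bz]_i$ onto $S$.

\begin{example}[the scale factor]\label{ex:scale}
Let $m=2$, $r=10^{-4}$, $S=[-a,a]$, $f_1(x)=\frac12(x-a)^2$ and $f_2(x)=\frac12(x+a)^2$. Then $x^*=0$, and $K=3a$ is a strict gradient bound on all of $S$. The first outputs are $\bx^0=(a,-a)$ and $\bx^1=(-\beta a,\beta a)\in S^2$. At $n=1$ the left side of \eqref{eq:consensus} is $4\beta^2a^2$, while $C_1$ does not depend on $a$. Also
\[
F(\bx^1)-F(\bx^*)=(2\beta+\beta^2)a^2>0.018\,a^2,\qquad
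\frac{r\,mK^2}{2(1+r\gamma)}+C_2\le0.0009\,a^2+\cO(a)
\]
as $a\to\infty$. So both inequalities fail for large $a$ if $Q$ is replaced by $1$. Here $H^*(\bzero)-H^*(\bz^*)=a^2/L$, so at $n=0$ our bound \eqref{eq:consensus} reads $4a^2\le8a^2$. Its constant is therefore optimal up to a factor of $2$.
\end{example}

\begin{example}[the output may leave $S$]\label{ex:domain}
Let $m=200$, $r=10^{-4}$, $S=[0,1]$, $f_1(x)=\frac12(x-1)^2$ and $f_i(x)=\frac12x^2$ for $i\ge2$. Then $\bx^0=(1,0,\dots,0)$ and $[\bz_g^1]_1=-0.995(1+\beta)/(1+r)<-1$. Hence $[\bx^1]_1=r[\bz_g^1]_1<0$, and $F(\bx^1)$ is undefined when $U=S$.
\end{example}

\begin{example}[the neighborhood cannot be arbitrary]\label{ex:local}
Let $m=2$, $r=1$, $S=\R$, $M>0$, and
\[
f_1(x)=\tfrac12(x-14)^2,\qquad f_2(x)=(x+7)^2+M\max\{x-1,0\}^2 .
\]
Then $x^*=0$, and $K=17$ is a strict gradient bound on $[-1,1]$, the neighborhood that corresponds to $\varepsilon=1$. Since $\nabla H^*(-6,6)=(8,-4)+(-6,6)=(2,2)\in\cR$, we have $\bz^*=(-6,6)$. Strong convexity and Lemma~\ref{lem:consensus} give $r\|\bz_g^n-\bz^*\|\le\|\bP\bx^n\|\to0$, so $\bx^n\to(2,2)$. Thus $F(\bx^n)-F(\bx^*)\to M+6$, whereas both bounds in \eqref{eq:value} tend to $289/2$. For $M\ge139$ and large $n$ they fail, whatever constant multiplies the transient term.
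\end{example}

\end{document}
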